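# A Sharp Limit to Center Manifold Reduction in a System of Randomly Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a Hopf bifurcation, the center manifold theorem reduces a network of $N$ oscillators to two variables, on a parameter range that may shrink with $N$. We study this range for the antisymmetric random network of Moirogiannis, Hayton and Magnasco, with an odd, dissipative nonlinearity that has bounded first two derivatives and a nonzero cubic term. Let the critical eigenvalue be $\lambda=s/\log N$, with $s$ fixed and $N\to\infty$. A single forced unit determines a threshold $s_*\in(0,\infty]$ such that the following holds with probability tending to one. For $s<s_*$ the global attractor is a two-dimensional disc. For $s>s_*$ it can be described by $N^{1-s_*/s+o(1)}$ variables. For every damping $d\ge10$ we construct an entire nonlinearity for which $s_*$ is finite and this many variables are necessary. Above threshold, this network has at least $2^{N^{1-s_*/s-o(1)}}$ stable limit cycles, where the center manifold predicts one. The best root-mean-square error of an $N$-Lipschitz lift from any fixed number $m\ge2$ of variables is then $\exp[-(s_*+o(1))/2\lambda]$.

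## I. Introduction

Large systems near an instability are usually described by a few collective variables. The justification is the *center manifold theorem* [4]. Close enough to a bifurcation, the stable modes are functions of the critical ones, and these functions can be computed to any order. The theorem concerns one system of fixed size. In a statistical theory the size tends to infinity, and one has to ask how close is close enough.

Moirogiannis, Hayton and Magnasco [1] proposed such a theory for randomly coupled damped oscillators, extending the linear projection of [2]. They compute a reduced vector field, and a *lift* $\Psi$ that recovers every unit from two collective variables. Their simulations show the lift improving as higher orders are added. Hayton and Moirogiannis [3] used the same expansion to study the type of the bifurcation. These works give no range of validity and no error bound uniform in $N$. For general networks, Thibeault, Allard and Desrosiers [5] bound the error of a linear reduction from above. We know of no earlier lower bound for arbitrary nonlinear reductions of this network.

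In this paper we show how far the reduction can be improved. Unit $i$ feels the collective oscillation in proportion to its entry in the critical eigenvector. The collective amplitude is of order $\sqrt\lambda$, and the largest entries are $\sqrt{2\log N}$ times the typical one. So when $\lambda$ is of order $1/\log N$, rare units are driven with amplitude of order one. If such a unit can respond in more than one way, its state is not a function of the collective variables. We prove that these units are the only obstruction in this scaling. We also construct an example in which their number determines the dimension of the attractor, up to a factor $N^{o(1)}$.

The mechanism has precedents. Rare-region effects go back to Griffiths [8]. Pereira, van Strien and Tanzi [6] reduce the hubs of a heterogeneous network of maps to single units driven by a mean field. MacKay and Sepulchre [7] obtain exponentially many states in weakly coupled bistable units. Here the units are identical, each is globally stable when uncoupled, and the coupling is not weak. We replace the surroundings of a unit by a memory kernel, as in the cavity method [9], and control the error for all units and all times.

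Sections II and III give the definitions and results. Sections IV–VI contain estimates on the matrix, the attractor and single units. Section VII constructs invariant manifolds uniformly in $N$. Sections VIII and IX prove the upper and lower bounds, and Section X constructs the example.

## II. Definitions

Let $N$ be odd, and let $M_0$ have independent $\mathcal N(0,1/N)$ entries. Put $J=(M_0-M_0^T)/\sqrt2$, and let $v$ be a unit null vector of $J$ with a random sign. The network of [1] is

$$\dot x=y+f(x)+Mx,\qquad \dot y=-x,\qquad M=J-dI+(d+\lambda)vv^T, \tag{1}$$

where $d>0$ and $f$ acts on each coordinate. We call $f$ *admissible* if it is smooth and odd, $f'$ and $f''$ are bounded, and for some $c_3,c>0$,

$$f(x)=-c_3x^3+O(x^5),\qquad xf(x)\le -\frac{cx^4}{1+x^2}.$$

Throughout, $f$, $d$ and $s>0$ are fixed, and

$$\lambda=s/\log N,\qquad A=\sqrt{4\lambda/9c_3}.$$

Constants $C,c$ do not depend on $N$. We write $|\cdot|$ for Euclidean and operator norms.

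Let $\mathcal A\subset\mathbb R^{2N}$ be the global attractor, that is, the union of the bounded complete orbits. We measure its reducibility in two ways.

- $N_L$ is the least $m$ for which $\mathcal A$ has a continuous injection into $\mathbb R^m$. An exact reduction, in which the lift undoes a continuous projection, needs $N_L$ variables.
- $\mathrm{err}_m=\inf_\Psi\max_{Z\in\mathcal A}N^{-1/2}\operatorname{dist}(Z,\operatorname{image}\Psi)$. Here $\Psi$ ranges over maps from the unit ball of $\mathbb R^m$ to $\mathbb R^{2N}$ with Lipschitz constant at most $N$. It may depend on $M$.

We will use one energy estimate repeatedly.

**Lemma 1.** *Let $J'$ be antisymmetric on a real Hilbert space, with $|J'|\le3$. Suppose $(p,q)$ is bounded in the past and*

$$\dot p=q+(J'-d)p+b,\quad \dot q=-p,\qquad \langle p,b\rangle\le a(t)|p|,\quad |b|\le a(t)+C|p|.$$

*Then, for some $\gamma_0>0$ independent of $J'$,*

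$$|p(t)|^2+|q(t)|^2\le C\int_{-\infty}^te^{-4\gamma_0(t-\tau)}a(\tau)^2d\tau.$$

*The flow with $b=0$ contracts at rate $2\gamma_0$ in an equivalent norm.*

*Proof.* Let $W=|p|^2+|q|^2-2\nu\langle p,q\rangle$. Then

$$\tfrac12\dot W=-d|p|^2+\langle p,b\rangle-\nu\big(|q|^2-|p|^2+\langle q,(J'-d)p+b\rangle\big).$$

For small $\nu$, Young's inequality gives $\dot W\le-4\gamma_0W+Ca^2$. ∎

The lemma applies to our nonlinearity because, for real $u$ and $p$,

$$pf(u+p)\le f^*(u)|p|,\qquad |f(u+p)|\le f^*(u)+C|p|, \tag{2}$$

where $f^*(u)=\max_{|x|\le|u|}|f(x)|\le C\min(|u|,|u|^3)$. Indeed, $pf(u+p)>0$ forces $p$ and $u+p$ to have opposite signs, and then $|u+p|\le|u|$.

## III. The Test Unit and the Main Results

Let $J_\infty$ be the shift on $\ell^2(\mathbb N)$ minus its adjoint. The spectral measure of $iJ_\infty$ at $e_1$ is the semicircle law. On $\ell^2\times\ell^2$ put

$$L(p,q)=(q+(J_\infty-d)p,\,-p),\qquad e=(e_1,0).$$

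The *test unit* at amplitude $B\ge0$ is

$$\dot\zeta=L\zeta+f(u)e,\qquad u=B\cos t+\langle e,\zeta\rangle. \tag{3}$$

It is one nonlinear oscillator at the end of a chain of linear ones. A *response* is the function $u$ of a solution bounded on $\mathbb R$. Equivalently, it is a bounded solution of

$$u=B\cos t+Kf(u),\qquad K(t)=\langle e,e^{tL}e\rangle,$$

where kernels act by convolution over the past.

A $2\pi$-periodic response is *stable* if the derivative of the period map has spectral radius below one. It is a *saddle* if this derivative has a real eigenvalue above one and no spectrum on the unit circle. Either kind continues smoothly in $B$. We call such a family $u_B$ over a compact interval a *branch*.

By Lemma 1, every response satisfies $|u|+|\dot u|\le CB$. Since $f'(0)=0$, contraction gives a unique, stable response for small $B$. Let $B_*\in(0,\infty]$ be the supremum of those $B'$ such that each $B\le B'$ has exactly one response, and it is stable. These responses form the *main branch*. Define

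$$s_*=\tfrac98c_3B_*^2 .$$

The lower bounds require the following condition.

**(F)** $B_*<\infty$; every $B\ge0$ has a stable response; and there are amplitudes arbitrarily close to $B_*$ with two stable responses and a saddle.

**Theorem 2.** *Let $f$ be admissible, $d>0$ and $\lambda=s/\log N$. The following hold with probability tending to one.*

*(a) If $s<s_*$, then $\mathcal A$ is a closed disc and a Lipschitz graph over the center space. It consists of the origin, one asymptotically stable limit cycle, and orbits joining them. In particular $N_L=2$.*

*(b) If $s>s_*$, then $N_L\le N^{1-s_*/s+o(1)}$ and $\mathrm{err}_2\le e^{-(s_*+o(1))/2\lambda}$.*

*(c) If $s>s_*$ and (F) holds, there are at least $2^{N^{1-s_*/s-o(1)}}$ asymptotically stable limit cycles. Moreover, for any fixed $\delta>0$,*

$$N_L=N^{1-s_*/s+o(1)},\qquad \mathrm{err}_m=e^{-(s_*+o(1))/2\lambda}\quad\text{for }\ 2\le m\le N^{1-s_*/s-\delta}.$$

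**Theorem 3.** *For every $d\ge10$ there are entire admissible functions $f$ satisfying (F), with $s_*$ as small as we please.*

This includes the damping of size $30$ used in the simulations of [1]. Some condition on $f$ is needed for the reduction to fail. If $\sup f'<d$, the function $W$ of Lemma 1 decays exponentially along differences of solutions of (3). Then $s_*=\infty$, and (a) holds for every $s$.

## IV. Connectivity Matrix $M$

Put $\xi=\sqrt N v$ and $P=I-vv^T$. Let $R(t)b$ be the value $p(t)$ of the free flow of Lemma 1, with $J'=J$, started at $(Pb,0)$. Define

$$K_N=\frac{\operatorname{tr}R}{N-1},\qquad E=R-K_NP,\qquad [Q]=\int_0^\infty e^{\gamma_0t}|Q(t)|\,dt .$$

The kernel $K_N$ also belongs to a unit of the form (3): take a unit vector with equal weight in each invariant plane of $J$ on $v^\perp$. So Lemma 1 applies to it.

The vector $v$ is uniform on the sphere, and $iJ$ is a Wigner matrix [10]. Hence, with probability tending to one,

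$$|J|\le3,\quad [K_N-K]\to0,\quad \tfrac1N\textstyle\sum\xi_i^4\to3,\quad \tfrac1N\sum\xi_i^{12}\le C,\quad \max\xi_i^2\le(2+o(1))\log N .$$

Gaussian tails also give, for fixed $B>0$ with $9c_3B^2<8s$,

$$\#\{i:A|\xi_i|>B\}\ \text{ and }\ \#\{i:B\le A\xi_i\le B+\lambda\}\ \text{ are both }\ N^{1-9c_3B^2/8s+o(1)}. \tag{4}$$

We condition on a $v$ and a spectrum with these properties. Then $J=OJ_0O^T$, with $J_0$ fixed and $O$ Haar distributed on the orthogonal group of $v^\perp$.

We use the Gromov–Milman inequality [11]. On either component of this group, a function with Hilbert–Schmidt Lipschitz constant $\ell$ deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2/\ell^2}$.

Let $P_I$ be the projection on the coordinates in $I$. The next lemma is a restricted isometry estimate in the sense of [12].

**Lemma 4.** *With probability $1-o(1)$, $O$ lies in the set $\mathcal G$ on which*

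$$\Big[\max_{|I|\le2\lambda N}|P_IEP_I|\Big]\le\lambda^{2/5},\qquad \Big[\max_i|E_{ii}|\Big]\le\lambda .$$

*Proof.* For unit vectors $a,b$, the function $a^TE(t)b$ has mean zero on each component and Lipschitz constant $Ce^{-2\gamma_0t}$. Taking $1/4$-nets for all sets $I$ requires $\exp(C\lambda N\log(1/\lambda))$ pairs $(a,b)$. So the first maximum has mean at most $Ce^{-2\gamma_0t}\sqrt{\lambda\log(1/\lambda)}$. The second has mean at most $Ce^{-2\gamma_0t}\sqrt{\log N/N}$. Integrate in $t$ and apply Markov's inequality. ∎

Let $\Lambda$ be diagonal, with $\Lambda_i=A(1+|\xi_i|)$. Then $|\Lambda|\le C$ and $|\Lambda v|\le CA$. By the twelfth moment bound, $\Lambda_i\le C\lambda^{2/5}$ outside a set of $C\lambda^{6/5}N$ indices. Splitting $\Lambda$ along this set gives, on $\mathcal G$ and for every $i$,

$$[\Lambda(R-K_N)\Lambda]+[\Lambda Ee_i]+[e_i^TE\Lambda]\le C\lambda^{2/5}. \tag{5}$$

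Hölder's inequality gives $|P_Iv|=o(1)$ uniformly for $|I|\le2\lambda N$. Therefore, on $\mathcal G$,

$$\Big[\max_{|I|\le2\lambda N}|P_I(R-K)P_I|\Big]=o(1). \tag{6}$$

## V. Linear Projection onto the Center Space

Write $x=\xi X+p$ and $y=\xi Y+q$ with $p,q\perp\xi$, and put $z=X-iY$. For orbits bounded in the past, (1) becomes

$$\dot z=iz+\lambda X+F,\qquad F=\xi\cdot b/N,\qquad x=\xi X+Rb,\qquad b=f(x). \tag{7}$$

**Lemma 5.** *The attractor exists and is compact. On it, $|z|\le(1+o(1))A$ and $|p|+|q|+|b|\le CA^3\sqrt N$.*

*Proof.* Let $V=(|x|^2+|y|^2-2\lambda\,x\cdot y)/N$ and $a=|x|^2/N$. We have $x\cdot Mx\le\lambda|x|^2$ and $\frac d{dt}x\cdot y\ge\frac12|y|^2-C|x|^2$. Jensen's inequality then gives

$$\dot V\le C\lambda a-\frac{ca^2}{1+a}-\frac{\lambda|y|^2}N\le-c\lambda V+C\lambda^2 .$$

So the attractor exists, and $|z|\le CA$ on it. Lemma 1 and (2) now give the bounds on $p$, $q$ and $b$.

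Since $|f(\xi_iX+p_i)-f(\xi_iX)|\le C(\xi_i^2X^2|p_i|+p_i^2)$, we obtain

$$F=-3c_3X^3+o(A^3). \tag{8}$$

Over time $2\pi$, the radius $r=|z|/A$ therefore changes by

$$\pi\lambda r(1-r^2)+o(\lambda). \tag{9}$$

Apply this to an orbit segment that ends where $r$ is maximal on $\mathcal A$. The change is nonnegative, so $r\le1+o(1)$. ∎

## VI. Slowly Modulated Units

We use weighted norms $\|w\|^2=\int\varpi^2|w|^2dt$, where $|(\log\varpi)'|\le\gamma$ and $\gamma<\gamma_0$ is small and fixed. Convolution with $Q$ has norm at most $[Q]$. Unless we say otherwise, $\varpi=e^{-\gamma|t|}$. *In the past* means on $(-\infty,0]$.

Fix finitely many branches. A function *follows* a branch if, on every interval of length $\ell$, it is within $1/\ell$ of a time translate of a member of that branch. Here $\ell$ is a sufficiently large constant.

**Lemma 6.** *(a) If $\bar u$ follows a branch, then $I-Kf'(\bar u)$ has a uniformly bounded inverse in these norms and in $L^\infty(\mathbb R)$. If the branch is stable, then also $\|w\|\le C\|w-Kf'(\bar u)w\|$ in the past. The same holds with $K_N$ in place of $K$.*

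*(b) Suppose $\bar u$ follows the main branch over $[0,B_1]$, where $B_1<B_*$. Then every bounded $u$ satisfies, in the past,*

$$\|u-\bar u\|\le C\|g\|,\qquad g=u-\bar u-K(f(u)-f(\bar u)).$$

*Proof.* (a) For a member of the branch, the linearization of (3) has an exponential dichotomy. This gives an inverse on unweighted $L^2(\mathbb R)$, which is causal in the stable case. The bound is uniform by compactness.

For general $\bar u$, put $\chi_\tau(t)=\ell^{-1/2}\chi((t-\tau)/\ell)$, where $\chi$ is smooth, supported in $[0,1]$, and $\int\chi^2=1$. Minkowski's inequality gives

$$\int\|(\chi_\tau K-K\chi_\tau)w\|^2d\tau\le C\ell^{-2}\|w\|^2.$$

Apply the bound for a member to $\chi_\tau w$, and integrate in $\tau$. This gives

$$\|w\|\le C\|w-Kf'(\bar u)w\|+C\ell^{-1}\|w\|.$$

The same argument works for the adjoint, which proves invertibility. In the stable case it also works in the past. Conjugating by $\varpi$, or replacing $K$ by $K_N$, is a perturbation of small norm. The $L^\infty$ bound follows from the weights $e^{-\gamma|t-t_0|}$, for which $|(Kw)(t_0)|\le C\|w\|$.

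(b) Put $w=K(f(u)-f(\bar u))$ and $G(t)^2=\int_{-\infty}^te^{-2\gamma_0(t-\tau)}g(\tau)^2d\tau$. Since $u=Kf(u)+g+O(1)$, Lemma 1 gives $|w|\le C(1+G)$.

We claim that for each $\delta>0$, if $\ell$ is large and $G(t)$ is small enough, then $|w(t)|\le\delta$. Otherwise take a sequence of counterexamples at $t=0$, with $\ell\to\infty$ and $G(0)\to0$. We have $G(t)\le e^{\gamma_0|t|}G(0)$ for $t\le0$, and $\dot w$ is bounded in $L^2_{\rm loc}$. So along a subsequence, $w$ converges locally uniformly to a bounded function, and $\bar u$ converges to a translate of some $u_B$. By dominated convergence, the limit of $\bar u+w$ is a bounded past solution of the test unit with the same forcing. Continuing it forward gives a response, by Lemma 1. Uniqueness forces $w\to0$, a contradiction.

The remainder $\rho=f(u)-f(\bar u)-f'(\bar u)(u-\bar u)$ therefore satisfies

$$|\rho|\le C|g|+C\min(|w|,w^2)\le C|g|+C\delta|u-\bar u|+C_\delta G .$$

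Also $\|G\|\le C\|g\|$. Apply (a) to $(I-Kf'(\bar u))(u-\bar u)=g+K\rho$, and take $\delta$ small. ∎

Part (a) has a consequence for the linearized network. Let $D$ be diagonal. Suppose each $D_i$ is either zero or $f'(x_i)$, where $x_i$ follows a branch and $|x_i|\le C\Lambda_i$. Then $\Lambda^{-2}D$ is bounded, and the equation $w=g+QDw$ reads

$$(I-K_ND)\Lambda w=\Lambda g+\Lambda(Q-K_N)\Lambda\,(\Lambda^{-2}D)\,\Lambda w .$$

If $\Lambda(Q-K_N)\Lambda$ has norm $o(1)$, there is a unique solution, and

$$\|\Lambda w-(I-K_ND)^{-1}\Lambda g\|\le o(1)\|\Lambda g\|. \tag{10}$$

If all the branches are stable, we also have $\|\Lambda w\|\le C\|\Lambda g\|$ in the past.

## VII. Center Manifold Reduction Uniform in $N$

Fix a small $\alpha>0$, and recall that $r=|z|/A$. Let $\Omega$ be the disc $r\le1+3\alpha$ or the annulus $|r-1|\le3\alpha$. Let $\chi(r)$ be a smooth cutoff that vanishes on $\partial\Omega$ and equals one on the smaller region with $2\alpha$ in place of $3\alpha$.

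A *pattern* either switches unit $i$ off, or assigns to it one of the fixed branches whose interval contains $|\xi_iz|$ for all $z\in\Omega$. It may depend on $v$, but not on $O$. For the assigned branch, write $U_i(Be^{i\theta})=u_B(\theta)$. These functions are uniformly Lipschitz.

The *cut-off network* is (7), with $b_i=0$ for the units that are off, and with

$$\dot z=iz+\chi\cdot(\lambda X+F). \tag{11}$$

Put $h=(R-K_N)b$, so that $x_i=\xi_iX+h_i+K_Nb_i$. Thus $h_i$ is the input by which unit $i$ differs from a test unit.

**Proposition 7.** *Fix a pattern. With probability $1-o(1)$, uniformly in the pattern, the cut-off network has an invariant graph $\Psi:\Omega\to\mathbb R^{2N}$. Its components $p,q$ have Lipschitz constant $CA\sqrt N$. On the graph, uniformly in $i$,*

$$|h_i|\le C\lambda^{4/5},\qquad |x_i-\xi_iX|\le\lambda^{3/4}+C\Lambda_i^3, \tag{12}$$

*and $x_i=U_i(\xi_iz)+o(1)$ for the units that are on.*

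*Proof.* We solve a problem in which $h$ is clipped, by the Lyapunov–Perron method. We then show that the clipping is never active.

*Step 1: the clipped problem.* Let $O\in\mathcal G$ and $z_0\in\Omega$. Consider measurable $b:\mathbb R\to\mathbb R^N$ with $|b_i|\le C_1\Lambda_i^3$. For these, $|b|\le CA^3\sqrt N$ and $|F|\le CA^3$.

Given $b$, solve (11) with $z(0)=z_0$, and put $\bar u_i=U_i(\xi_iz)$. Since $|\xi_i||\dot z-iz|\le C\lambda$, the function $\bar u_i$ follows its branch, and

$$\bar u_i=\xi_iX+K_Nf(\bar u_i)+o(1).$$

Let $\hat h_i$ be $h_i$ clipped to $[-\lambda^{3/4},\lambda^{3/4}]$. By Lemma 6(a) and contraction in $L^\infty$, the equation

$$u_i=\xi_iX+\hat h_i+K_Nf(u_i)$$

has a unique solution near $\bar u_i$, and $u_i-\bar u_i=o(1)$. Lemma 1 gives $|u_i-\xi_iX|\le\lambda^{3/4}+C\Lambda_i^3$. Hence $|u_i|\le C\Lambda_i$, with $C$ independent of $C_1$. Set $(\mathcal Tb)_i=f(u_i)$, or zero if the unit is off. For large $C_1$, the map $\mathcal T$ preserves our set of functions.

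Now compare two triples $(b,z_0,O)$ and $(b',z_0',O')$, writing $\Delta$ for differences. Gronwall's inequality, with rate $C\lambda<\gamma$, gives

$$\|\Delta z\|\le C|\Delta z_0|+C\|\Delta F\|,\qquad\text{and}\qquad |\Delta F|\le CAN^{-1/2}|\Lambda^{-1}\Delta b|. \tag{13}$$

Since $\Delta u_i$ is bounded,

$$|\Delta f(u_i)-f'(\bar u_i)\Delta u_i|\le o(1)|\Delta u_i|+C|\xi_i\Delta z|.$$

Lemma 6(a) therefore gives $\|\Delta u_i\|\le C|\xi_i|\|\Delta z\|+C\|\Delta h_i\|$. We also have $|\Delta f(u_i)|\le C\Lambda_i^2|\Delta u_i|$. Summing over $i$ and using (5), we get

$$\|\Lambda^{-1}\Delta\mathcal Tb\|\le C\lambda^{2/5}\|\Lambda^{-1}\Delta b\|+CA\sqrt N|\Delta z_0|+C\|\Lambda(R-R')b\|. \tag{14}$$

If all the branches are stable, the same derivation works in the past.

So $\mathcal T$ has a unique fixed point. By uniqueness, its translate by $t$ is the fixed point for $z(t)$. The states at time zero thus form an invariant graph for the clipped problem, and (14) gives its Lipschitz constant. It remains to bound $H_i(z_0,O)=h_i(0)$.

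*Step 2: concentration.* By (14),

$$|\Delta H_i|\le|((R-R')b)(0)|+C\|(R-R')b\|+CA\sqrt N|\Delta z_0|. \tag{15}$$

Thus $H_i$ is $CA^3\sqrt N$-Lipschitz in $O\in\mathcal G$. Extend it to the whole group by the usual infimum formula, which preserves both Lipschitz constants. Let $m_i^\pm(z_0)$ be its means on the two components.

A deviation of $\lambda^{4/5}/2$ has probability at most $2\exp(-c\lambda^{-7/5})$, which is smaller than every power of $N$. Take a union bound over $i$ and over a net in $\Omega$ of polynomial size. It follows that the event

$$\mathcal E=\{O\in\mathcal G:\ |H_i-m_i^{\pm}|\le\lambda^{4/5}\text{ for all }i,z_0\}$$

has probability $1-o(1)$ on each component. Here the sign is that of $\det O$.

*Step 3: the means.* Let $\mu=\sup|m_i^\pm(z_0)|$, and fix $i$ and $z_0$. We compare the two components by two different reflections.

First reflect along a uniformly random unit vector $n\perp v$. Put $\Sigma=I-2nn^T$, so that $O'=\Sigma O$ and $R'=\Sigma R\Sigma$. For a fixed vector $b$,

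$$|(R'(t)-R(t))b|\le Ce^{-2\gamma_0t}|n\cdot b|+2|n\cdot R(t)b|.$$

So the right side of (15) has mean $O(A^3)$ over $n$. With positive probability it is below $\lambda$ while $O,O'\in\mathcal E$. Hence

$$|m_i^+-m_i^-|\le C\lambda^{4/5}. \tag{16}$$

Next take $n=Pe_i/|Pe_i|$, and again choose $O$ with $O,O'\in\mathcal E$. We have

$$h_i=(Eb)_i-\xi_iK_NF=(Eb)_i+O(\lambda).$$

Also $n\cdot b=O(1)$, the vectors $En$ and $n^TE$ are bounded multiples of $Ee_i$ and $e_i^TE$, and $[n^TEn]\le2\lambda$. For $E'=\Sigma E\Sigma$,

$$e_i^TE'=-e_i^TE+2|Pe_i|(n^TEn)n^T,$$

$$R'-R=-2nn^TE-2Enn^T+4(n^TEn)nn^T .$$

The first identity gives $H_i+H_i'=(E\,\Delta b)_i(0)+O(\lambda)$. By (5), this is at most $C\lambda^{2/5}\|\Lambda^{-1}\Delta b\|+C\lambda$ in absolute value. The second identity, with (5) and (14), gives

$$\|\Lambda^{-1}\Delta b\|\le C\sup_t|h_i(t)|+C\lambda^{2/5}\le C(\mu+\lambda^{2/5}).$$

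Thus $|m_i^++m_i^-|\le C\lambda^{2/5}\mu+C\lambda^{4/5}$. Together with (16), this yields $\mu\le C\lambda^{4/5}$. So the clipping is inactive on $\mathcal E$, and $x_i=u_i$. ∎

**Corollary 8.** *Suppose no unit is off. Then the graph contains a periodic orbit of (1) with $r=1+o(1)$. Within the graph it attracts every point with $|r-1|\le\alpha$, and in the disc case every point with $0<r\le1+\alpha$. If all the branches are stable, it is asymptotically stable in $\mathbb R^{2N}$.*

*Proof.* By (12), the estimate (8) holds on the graph. For two points of the graph, write $\Delta b_i=D_i(\xi_i\Delta X+\Delta p_i)$. Again by (12),

$$D_i=-c_3\xi_i^2(X^2+XX'+X'^2)+O(\lambda^{3/4}\Lambda_i+\Lambda_i^4).$$

Since $|\Delta p|\le CA\sqrt N|\Delta z|$, the function $F+3c_3X^3$ has Lipschitz constant $o(\lambda)$. The return map to the ray $\arg z=0$ is therefore given by (9), with an error whose size and Lipschitz constant are $o(\lambda)$. In the disc case the error vanishes at $r=0$. This proves the first two statements.

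Now let all the branches be stable. Consider an orbit of (1) that stays sufficiently close to the cycle for all $t\le0$. It satisfies the bounds used in Step 1, without clipping. Compare it with the orbit on the graph that has the same $z(0)$. By (14) in the past, the two coincide. Since the cycle attracts within the graph, the orbit lies on the cycle.

Finally, a compact invariant set is asymptotically stable if some neighborhood of it contains no other backward half-orbit [13]. ∎

## VIII. How Much of the Attractor the Reduction Captures

Fix $B_1<B_*$, and let $\Omega$ be the disc. Switch off the units in

$$T_0=\{i:(1+3\alpha)A|\xi_i|>B_1\},$$

and put all the others on the main branch. Let $\Psi$ be the graph of Proposition 7.

**Proposition 9.** *Every point of $\mathcal A$ lies within $C\sqrt{|T_0|}$ of $\Psi(z)$, where $z$ is its center coordinate.*

*Proof.* Compare the past of this point with the past of $\Psi(z)$, which we mark by bars. By Lemma 5, both satisfy (11). All norms below are taken in the past.

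Put $g=\xi\Delta X+(R-K)\Delta b$, so that $\Delta x=g+K\Delta b$. The first bound in (13), with $|\Delta F|\le N^{-1/2}|\Delta b|$, gives

$$\sqrt N\|\Delta X\|+\|g\|+\|\Delta x\|\le C\|\Delta b\|.$$

We do not know in advance which units are large on the attractor. So let $\delta=\lambda^{1/4}$, and define

$$S(t)=T_0\cup\{i:|x_i|+|\bar x_i|+|g_i|>\delta\}.$$

Each of the vectors $x,\bar x,g$ is $O(A)\xi$ plus a vector of norm $O(A^3\sqrt N)$. Chebyshev's inequality gives $|S(t)|\le\lambda N$. Off $S(t)$ we have $|\Delta b_i|\le C\delta^2|\Delta x_i|$. Applying (6) with $I=S(t)\cup S(t-\tau)$ inside the convolution, we obtain

$$\|1_Sg\|\le o(1)\|\Delta b\|.$$

For $i\notin T_0$, put $u=x_i-1_{i\notin S}\,g_i$. Then $|f(u)-f(x_i)|\le C\delta^2|g_i|$, and

$$u-\bar x_i-K(f(u)-f(\bar x_i))=1_{i\in S}\,g_i+K(f(x_i)-f(u)).$$

Lemma 6(b) gives $\|\Delta b_i\|\le C\|1_{i\in S}\,g_i\|+C\delta^2\|g_i\|$.

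For $i\in T_0$ we have $x_i=\bar x_i+g_i+Kf(x_i)$, and $\bar x_i$ is bounded by (12). Lemma 1 gives $\|\Delta b_i\|\le C+C\|g_i\|$.

Summing over $i$ yields $\|\Delta b\|\le o(1)\|\Delta b\|+C\sqrt{|T_0|}$. Finally, $|\Delta p(0)|+|\Delta q(0)|\le C\|\Delta b\|$. ∎

*Proof of Theorem 2(a).* We have $\max A^2\xi_i^2\le8s/9c_3+o(1)$, and $8s/9c_3<B_*^2$. So we can choose $B_1$ and $\alpha$ with $T_0$ empty. Then $\mathcal A$ lies in the graph, and Corollary 8 describes it. ∎

*Proof of Theorem 2(b).* By (4), the exponent of $|T_0|$ tends to $1-s_*/s$ as $B_1\uparrow B_*$ and $\alpha\downarrow0$. Proposition 9 gives $\mathrm{err}_2\le C\sqrt{|T_0|/N}$. This is the stated bound, since $N^{-s_*/2s}=e^{-s_*/2\lambda}$.

It remains to show $N_L\le C|T_0|$. Keep the notation of Proposition 9. Let $D_i=f'(\bar x_i)$ off $T_0$, and $D_i=0$ on $T_0$. Consider the linear system

$$\dot z=-z,\qquad\dot p=q+(J-d)p+PDp,\qquad\dot q=-p .$$

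Start it at time $-t_1$ from a unit vector, and extend $p$ by zero to earlier times. Then $p=g+RDp$, where the free solution $g$ satisfies $\|g\|\le Ce^{-\gamma t_1}$ in the past. By the estimate following (10), $\|Dp\|\le Ce^{-\gamma t_1}$. So the propagator from $-t_1$ to $0$ has norm at most $1/4$ for a large constant $t_1$.

The generator of this system differs from the Jacobian of (1) by a bounded matrix of rank at most four, plus $P(f'(x)-D)P$. The difference has Hilbert–Schmidt norm at most $C(|\Delta x|+\sqrt{|T_0|})$. By Duhamel's formula, the $j$th singular value of the derivative of the time-$t_1$ map is at most

$$\min\big(C,\ \tfrac14+C\sqrt{|T_0|/j}\,\big)$$

everywhere on $\mathcal A$. For some $m\le C|T_0|$, the product of the $m$ largest singular values is thus uniformly below one.

The Douady–Oesterlé theorem [14] then bounds the Hausdorff dimension of $\mathcal A$ by $m$. A compact set of Hausdorff dimension at most $m$ has topological dimension at most $m$, and so embeds in $\mathbb R^{2m+1}$ [15]. ∎

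## IX. Failure of the Reduction

*Proof of Theorem 2(c).* Choose $B'$ close to $B_*$, with two stable responses and a saddle. Put

$$T_2=\{i:B'\le A\xi_i\le B'+\lambda\},\qquad n=|T_2|.$$

By (4), the exponent of $n$ is as close to $1-s_*/s$ as we please. By (F) and compactness, the relative interiors of finitely many stable branches cover the bounded range of amplitudes that occur. For small $\alpha$, we can therefore assign a stable branch over the annulus to each unit outside $T_2$. We do so once and for all.

*Stable cycles.* Give each unit of $T_2$ either of the two stable branches at $B'$. This makes $2^n$ patterns. Proposition 7 fails for each with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ it holds for at least half of them. Each of these gives an asymptotically stable cycle, by Corollary 8.

Choose a phase $\theta$ at which the two stable responses differ. On each cycle, mark the point with $\arg z=\theta$. If two patterns differ in $k$ places, their marked points are at least $c\sqrt k$ apart. So there are at least $2^{n-1}$ distinct stable cycles.

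*Error of a lift.* A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ patterns. Hence at least $e^{n/8}/2$ of the marked points are pairwise $c\sqrt n$ apart. The image of an $N$-Lipschitz lift from dimension $m$ is covered by $(3N)^m$ unit balls. So it misses one of these points by $c\sqrt n/3$, unless $m\ge cn/\log N$. Together with (b), this gives the formula for $\mathrm{err}_m$.

*Dimension.* Now put all the units of $T_2$ on the saddle branch. Take the cycle of Corollary 8, with $\arg z(0)=0$, and let $D=f'(x)$ along it. Uniformly in $i\in T_2$, the function $x_i$ converges locally uniformly to the saddle response $u$ at $B'$.

Let $\phi$ be the $e$-component of an unstable Floquet solution along $u$. It does not vanish identically in the past, because $e^{tL}$ contracts. Put

$$\phi_-=\phi1_{t<0},\qquad g_0=\phi_--Kf'(u)\phi_-.$$

Then $g_0$ vanishes for $t<0$. We now use the weight $\varpi=e^{-\gamma t}$, with $\gamma$ below the Floquet exponent, so that $\phi_-$ and $g_0$ have finite norm. For $a\in\mathbb R^{T_2}$, dominated convergence gives

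$$\|(I-K_ND)\phi_-a-g_0a\|=o(|a|).$$

Let $R_c(t)$ be the impulse response of the center mode. It is $O(e^{\lambda t})\,vv^T$, so $\Lambda R_c\Lambda$ has norm $O(\lambda)$ in this weight. By (5) and (10), the equation

$$w=g_0a+(R+R_c)Dw$$

has a solution with $\|\Lambda(w-\phi_-a)\|=o(|a|)$. Since $\Lambda_i\ge B'$ on $T_2$, the linear map $a\mapsto w|_{t<0}$ is injective.

For $t<0$, each $w$ is the $x$-component of a solution of the variational equation that decays as $t\to-\infty$. So the cycle has an unstable manifold of dimension at least $n$. This manifold lies in $\mathcal A$, and invariance of domain gives $N_L\ge n$. ∎

## X. An Example Network

We now prove Theorem 3. The nonlinearity will be a weak damping with a small, steep step at $|x|=1$. A unit that just reaches the step receives a kick, and the kick helps it reach the opposite step half a period later. The scaling is of the kind used for grazing bifurcations [16].

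The effect of earlier kicks is carried by

$$\kappa_m=(-1)^mK(m\pi),\qquad\hat\kappa(z)=\sum_{m\ge1}\kappa_mz^m,\qquad\kappa=\hat\kappa(1).$$

**Lemma 10.** *If $d\ge10$, then $\kappa>0$ and $\operatorname{Re}\hat\kappa(e^{i\theta})\le\kappa-c(1-\cos\theta)$.*

*Proof.* Let $y\in[-2,2]$ have the semicircle law. Define $r$ by $r+1/r=d-iy$ and $|r|<1$. Then $|r|<0.102$, $|\arg r|<0.21$, and

$$K(t)=\mathbb E\,\frac{e^{-t/r}-r^2e^{-rt}}{1-r^2}.$$

Summing geometric series gives

$$\kappa=\mathbb E\,\frac1{1-r^2}\Big(\frac{r^2}{1+e^{\pi r}}-\frac1{1+e^{\pi/r}}\Big),$$

$$\kappa-\operatorname{Re}\hat\kappa(e^{i\theta})=\frac{1-\cos\theta}2\,\mathbb E\,\frac{r^2k(r)-k(1/r)}{1-r^2},$$

where

$$k(r)=\frac{\tanh(\pi r/2)}{2\sinh^2(\pi r/2)+1+\cos\theta}.$$

In the formula for $\kappa$, the first term has argument within $0.6$ of zero and modulus at least $0.4|r|^2$. The term $r^2k(r)/(1-r^2)$ has argument within $1.1$ of zero, since $1+\cos\theta\ge0$. Its modulus is at least $0.7|r|^3$, so its real part is at least $0.3|r|^3$. In both formulas, the term involving $1/r$ has modulus at most $3e^{-3/|r|}<0.1|r|^3$. ∎

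By the maximum principle, $\operatorname{Re}\hat\kappa<\kappa$ on the closed unit disc, except at $1$. By Hopf's lemma, $\hat\kappa'(1)>0$.

*Proof of Theorem 3.* Let $\varphi_1$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varphi(x)=\varphi_1(x/\varrho)$ with $0<\varrho\le1$, and

$$f_1(x)=\varepsilon\,\operatorname{sign}(x)\,\varphi\big((|x|-1)/\varepsilon^2\big).$$

We will choose first $\varrho$ and then $\varepsilon$ small.

Let $\mathcal I(x)=\int_0^xe^{-t^2}dt$, and let $\psi$ be the convolution of $f_1$ with a very narrow Gaussian. Define

$$f(x)=-8\varepsilon\,(x-\mathcal I(x))+\psi(x)-\psi'(0)\,\mathcal I(x).$$

This function is odd and entire. As the Gaussian narrows, $\psi-\psi'(0)\mathcal I-f_1$ tends to zero uniformly with three derivatives, and it is $o(1)\min(1,|x|^3)$. Also $x-\mathcal I(x)>1/4$ for $x\ge1$. So $f$ is admissible, with $c_3=O(\varepsilon)$. Moreover $f=f_0+f_1$, where the first three derivatives of $f_0$ are $O(\varepsilon)$.

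*Step 1: a bound on all responses.* For $f_0$ alone, contraction gives a unique response $u^0$, with state $\zeta^0$. It is stable, and $u^0(t+\pi)=-u^0(t)$. Differentiating its equation shows that $u^0/B=\cos t+O(\varepsilon)$ in $C^2$, uniformly in $B$. Near $B=1$, the difference $u^0-B\cos t$ is $O(\varepsilon)$ in $C^2$ jointly in $(t,B)$.

Let $B_c=1+O(\varepsilon)$ be the amplitude at which $\max u^0=1$, attained at $t_0=O(\varepsilon)$. Write

$$B=B_c+\varepsilon^2\beta,\qquad\zeta=\zeta^0+\varepsilon^2\omega .$$

For $B\ge1/2$ we have $\max u^0=1+\varepsilon^2\beta(1+O(\varepsilon))$. For every $\beta<0$, $u^0$ does not reach the step, and so it is a stable response for $f$. In general,

$$\dot\omega=L\omega+O(\varepsilon)\langle e,\omega\rangle e+\varepsilon^{-2}f_1(u)e . \tag{17}$$

For any response, let $m=\sup|\omega|$. The last term of (17) is at most $1/\varepsilon$, so $m\le C/\varepsilon$. If $B<1/2$, the step is then never reached, and $\omega=0$. Otherwise it can be reached only within time $C\varepsilon\sqrt{m+\beta_+}$ of an extremum of $u^0$. Hence $m\le C\sqrt{m+\beta_+}$, that is,

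$$m\le C\big(1+\sqrt{\beta_+}\big), \tag{18}$$

with $C$ independent of $\varrho$ and $\varepsilon$. In particular, $\omega=0$ when $\beta$ is below some constant $-\beta_0$.

*Step 2: large amplitudes.* Let $\beta\ge\beta_1$, a large constant independent of $\varrho$. A periodic response exists by Schauder's theorem, since $K$ is compact on periodic functions and $|f(x)|\le C\varepsilon(1+|x|)$.

By (18), $f_1'(u)$ vanishes outside the set where $|u^0|\le\max u^0-\varepsilon^2\beta/4$. This set has two intervals per period. On them $|\dot u^0|\ge c\varepsilon\sqrt\beta$, while $|\dot u-\dot u^0|\le C\varepsilon$ by (17). So $u$ is monotone on each interval, and

$$\int_0^{2\pi}|f'(u)|\,dt\le C\varepsilon+C\beta^{-1/2}.$$

Gronwall's inequality shows that the response is stable.

*Step 3: the limiting map.* For bounded $\beta$ and $\omega$, the step acts near $t_0$ only in a bounded window of the variable $\tau=(t-t_0)/\varepsilon$. In that window, (17) converges as $\varepsilon\to0$ to

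$$d\omega/d\tau=\varphi\big(\beta+\langle e,\omega\rangle-\tau^2/2\big)\,e.$$

Away from the windows it converges to $\dot\omega=L\omega$. Both limits hold with two derivatives in $(\beta,\omega)$.

Let $S(\sigma)$ be the total increase of the solution of $dw/d\tau=\varphi(w-\tau^2/2)$ with $w(-\infty)=\sigma$. Take the flow from $t_0-\pi/2$ to $t_0+\pi/2$, reverse its sign, and conjugate by $e^{\pi L/2}$. Responses correspond to bounded complete orbits of the resulting map $T_{\beta,\varepsilon}$. On bounded sets it converges in $C^2$ to

$$T_\beta(\omega)=-e^{\pi L}\big(\omega+S(\beta+\langle e,\omega\rangle)\,e\big).$$

The bounded complete orbits of $T_\beta$ are given by

$$\omega_n=\sum_{m\ge1}(-e^{\pi L})^me\,a_{n-m},\qquad a_n=S(\sigma_n),\qquad\sigma_n=\beta+\sum_{m\ge1}\kappa_ma_{n-m}. \tag{19}$$

Fixed points solve $\sigma-\kappa S(\sigma)=\beta$. At a fixed point, $DT_\beta$ is a rank-one perturbation of a contraction. Its spectrum outside the open unit disc consists of the reciprocals of the zeros of $1-S'(\sigma)\hat\kappa$ in the closed disc, with multiplicity. By Lemma 10, the fixed point is stable if $0\le\kappa S'<1$. If $\kappa S'=1$, the only such spectrum is a simple eigenvalue $1$.

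The function $S$ is smooth and nonnegative, and it vanishes for $\sigma\le0$. For a sharp step and $\sigma>0$, the quantity $w-\tau^2/2$ is positive exactly when $-\sqrt{2\sigma}<\tau<2+\sqrt{2\sigma}$. The increase is then

$$S_0(\sigma)=2+2\sqrt{2\sigma}.$$

Comparison gives $S\le S_0$. Both crossings are transversal. Using $(w-\tau^2/2)/\varrho$ as the independent variable during each crossing shows that $S\to S_0$ in $C^2_{\rm loc}(0,\infty)$ as $\varrho\to0$.

The function $\sigma-\kappa S_0(\sigma)$ has positive second derivative and a negative minimum at $\sigma=2\kappa^2$. To the right of this point, $0<\kappa S_0'<1$. We can therefore fix $\varrho$ so that:

- on $[0,\infty)$, the function $\sigma-\kappa S(\sigma)$ has a unique minimum point $\sigma_*>0$, which is nondegenerate and has value $\beta_*<0$;
- for each $\beta\in[0,\beta_1]$, $T_\beta$ has a fixed point with $0<\kappa S'<1$, depending continuously on $\beta$.

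The latter fixed points persist for small $\varepsilon$. Together with Steps 1 and 2, this shows that every amplitude has a stable response.

Let $\omega_*$ be the fixed point belonging to $(\beta_*,\sigma_*)$.

*Step 4: the limiting map below the fold.* We claim that for $\beta\le\beta_*$, a bounded complete orbit of $T_\beta$ that stays away from $0$ must be $\omega_*$, with $\beta=\beta_*$. The argument is that of the circle criterion [17].

In (19), put $\delta_n=a_n(\sigma_n-\kappa a_n-\beta)$. This is nonnegative, because $a_n>0$ implies $\sigma_n>0$. Restrict $(a_n)$ to a finite interval, extend it periodically, and apply Parseval's identity and Lemma 10. We obtain

$$\sum\delta_n+c\sum(a_{n+1}-a_n)^2\le\mathcal R,$$

where the sums run over the interval and $\mathcal R$ is the error from replacing the true past by the periodic one.

Since $\sum m|\kappa_m|<\infty$, the error $\mathcal R$ is bounded. So both series converge. At each end, $a_n$ therefore tends either to $0$ or, only if $\beta=\beta_*$, to $S(\sigma_*)$. The limit $0$ is excluded, because it would give $\omega_n\to0$.

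The two limits thus agree, and then $\mathcal R\to0$ as the interval exhausts $\mathbb Z$. Hence $a_n$ is constant, as claimed.

*Step 5: the fold persists.* Near $\omega_*$, use coordinates $x\in\mathbb R$ along the neutral eigenvector and $y$ in the stable subspace. Write $T_{\beta,\varepsilon}$ as

$$x'=x+G(x,y),\qquad y'=H(x,y).$$

On a small closed neighborhood $\mathcal U$, and in a suitable norm, $|H_y|\le\rho<1$ and $|G_y|+|H_x|\le\eta$ with $\eta$ small. Solve $y=H(x,y)$ for $y(x)$, and put $\Gamma(x,\beta)=G(x,y(x))$. Fixed points are the zeros of $\Gamma$.

In the limit $\varepsilon=0$, the fixed point equation reduces to $\sigma-\kappa S(\sigma)=\beta$. So $\Gamma_\beta\ne0$ and $\Gamma_{xx}\ne0$ at the fold. By $C^2$ convergence, there is $\beta_\varepsilon\to\beta_*$ such that, for $\beta$ near $\beta_*$, $\Gamma$ has no zero when $\beta<\beta_\varepsilon$. It has two zeros of opposite slope when $\beta$ is slightly above $\beta_\varepsilon$.

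At these zeros, the eigenvalue $\mu$ near $1$ solves

$$\mu-1=G_x+G_y(\mu-H_y)^{-1}H_x.$$

The right side equals $\Gamma_x$ at $\mu=1$, and its derivative in $\mu$ is small. So $\mu-1$ has the sign of $\Gamma_x$. One fixed point is therefore stable, and the other is a saddle.

For $\beta<\beta_\varepsilon$ near $\beta_*$, no backward half-orbit stays in $\mathcal U$. To see this, put $d_n=|y_n-y(x_n)|$. Then

$$x_{n+1}-x_n=\Gamma(x_n)+O(\eta d_n),\qquad d_{n+1}\le\rho d_n+C\eta|x_{n+1}-x_n|.$$

Since $\Gamma$ has constant sign, summing these relations gives $\sum|\Gamma(x_n)|<\infty$. This is impossible, because $|\Gamma|$ has a positive minimum.

*Step 6: nothing appears before the fold.* Suppose that along a sequence $\varepsilon\to0$ there were nonzero bounded complete orbits with $\beta<\beta_\varepsilon$. By Step 1 they are uniformly bounded, and we may assume that $\beta$ converges to some $\bar\beta\le\beta_*$.

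A fixed small ball around $0$, in the norm of Lemma 1, is contracted toward $0$. So each of these orbits avoids the ball at all sufficiently early times. Shift time so that the $k$th orbit avoids it for $n\le k$. If $\bar\beta=\beta_*$, Step 5 lets us also arrange that $\omega_0\notin\mathcal U$.

These orbits satisfy (19) up to errors $o(1)$. Pass to a subsequence along which each scalar $a_n$ converges. The limit is a bounded complete orbit of $T_{\bar\beta}$ that stays away from $0$. If $\bar\beta=\beta_*$, it differs from $\omega_*$. This contradicts Step 4.

Hence, for small $\varepsilon$, $u^0$ is the only response when $\beta<\beta_\varepsilon$. Just above $\beta_\varepsilon<0$, it coexists with a second stable response and a saddle. Thus $B_*=B_c+\varepsilon^2\beta_\varepsilon$, and (F) holds. Finally, $s_*=\frac98c_3B_*^2=O(\varepsilon)$. ∎

## XI. Conclusion

For admissible nonlinearities and $\lambda=s/\log N$, the two-dimensional reduction of the antisymmetric network captures the whole attractor as long as $s<s_*$. In the example of Section X, this threshold cannot be improved. Neither can the number of variables, nor the error of the lift, beyond it. The smallest possible error is below every power of $\lambda$, so no finite order of the expansion in [1] can reveal it. It nevertheless hides an enormous number of stable states.

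Our proofs are confined to this scaling, to one critical eigenvalue, and to odd nonlinearities with bounded derivative. In particular, they do not cover the polynomials simulated in [1]. The formula for $N_L$ suggests that at a fixed small $\lambda$ the dimension of the example is proportional to $N$, with density $e^{-(s_*+o(1))/\lambda}$. We have not proved this. In that limit a small fraction of the units should receive inputs $h_i$ of order one, and Proposition 7 no longer applies.
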